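# Minimax-Optimal Corruption-Robust Offline Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) with general function approximation from $n$ episodes of length $H$, whose rewards and transitions carry a cumulative adversarial corruption $\zeta$. We replace uncertainty-weighted regression by a statistic that measures how much corruption is needed to reconcile a candidate value function with the data. Under single-policy concentrability $C_*$, this gives suboptimality $\mathcal O(\sqrt{HC_*L/n}+C_*\zeta/n)$, where $L$ is the logarithmic complexity of the function and policy classes. If $\zeta$ is unknown, an upper bound on $C_*$ suffices, and it enters only the corruption term. For a well-explored dataset with constant $K$, we improve the bound $\tilde{\mathcal O}(H\sqrt{KL/n}+K\zeta/n)$ of Ye, Yang, Gu and Zhang to $\mathcal O(\sqrt{KH\min\{K,H\}L/n}+K\zeta/n)$, without knowledge of $\zeta$ and without their assumption on a bonus class. Both rates are minimax optimal up to logarithmic factors.

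## 1 Introduction

An offline learner cannot check a suspicious record by trying the action again. Its defense against poisoned data must therefore come from the dataset, which often covers little more than one good policy. With a general function class, most states may never appear in the data at all.

Ye, Yang, Gu and Zhang [1] proposed the algorithm CR-PEVI for this problem. Given the corruption level of every step, it has suboptimality

$$\tilde{\mathcal O}\Big(H\sqrt{\mathrm{CC}^\sigma\ln N'/n}+\mathrm{CC}^\sigma\zeta/n\Big).\tag{1}$$

Here $N'$ includes the covering number of a class of bonus functions, which is assumed to be bounded. The coverage coefficient $\mathrm{CC}^\sigma$ depends on the algorithm's weights, and through them on $\zeta$. To obtain a bound linear in $\zeta$, they assume that the dataset is well explored, a uniform coverage condition under which $\mathrm{CC}^\sigma\le K$. They leave the case of unknown $\zeta$ open.

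Our contributions are the following.

- **Single-policy coverage.** We obtain the rate $\sqrt{HC_*L/n}+C_*\zeta/n$ against an optimal policy in a finite policy class (Theorem 1). No uniform coverage is needed, and the horizon factor is $\sqrt H$. The learner needs a bound on only one of $\zeta$ and $C_*$.
- **Well-explored data.** Under the assumptions of [1], we obtain $\sqrt{KH\min\{K,H\}L/n}+K\zeta/n$ (Theorem 2). The algorithm is given neither $\zeta$ nor $K$, and $L$ involves only the covering number of the value class.
- **Optimality.** We prove lower bounds that match both rates and the price of not knowing $\zeta$ (Theorem 3).

The results are statistical. We do not claim that the algorithms are computationally efficient.

### 1.1 Related Work

**Corruption-Robust Bandits and RL.** Uncertainty weighting was developed for online problems in [2, 3]. Its offline versions [1, 4] use uniform coverage to remove the weights from their bounds. For linear MDPs with an $\epsilon$-fraction of replaced tuples, Zhang et al. [5] obtain an error linear in $\epsilon$ under uniform coverage, without knowing $\epsilon$. Under a bounded relative condition number their error scales as $\sqrt\epsilon$, and they show that adapting to both $\epsilon$ and the coverage is impossible. Tran et al. [6] obtain $\sqrt\epsilon$ rates for sparse MDPs. We know of no earlier bound of order $C_*\zeta/n$ for general value classes under completeness and single-policy concentrability.

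**Horizon Dependence in Offline RL.** For clean data, variance-aware rates are known for tabular MDPs [7], for value classes under uniform coverage [8], and for model classes [9]. Xi and Xie [10] show, for discounted problems, that ordinary Bellman completeness forces an offline sample complexity of order $H^2$, whereas generative access allows order $H$. We reach order $H$ offline by using backups of squared value functions, which the assumption of [1] already provides. Our loss $\ell$ and the total-variance inequality (8), which goes back to [11], have close counterparts in the generative analysis of [10].

**Estimation by Testing.** Our pessimistic objective follows Xie et al. [12]. Testing Bellman residuals against a class of functions is studied by Zanette and Wainwright [13]. Bounded tests built from differences of candidates go back to Yatracos [14], and Amortila et al. [15] use disagreement between candidates to handle misspecification under covariate shift. The logarithmic form of our statistic follows the betting loss of Li and Jun [16]. We add variance-dependent tests at all scales and use the result as an estimate of the corruption.

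## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $z=(x,a)$ and $s_+=\max\{s,0\}$. The symbol $\lesssim$ hides absolute constants. Throughout, $n\ge4$, $\delta\in(0,1)$ and $\infty\cdot0=0$.

### 2.1 Episodic MDPs

The MDP has state space $\mathcal X$, finite action space $\mathcal A$ and horizon $H$. As in [1], rewards are nonnegative and sum to at most $1$ along every trajectory. Policies are deterministic, and ties are broken in a fixed order.

Let $\bar r^h(z)$ be the mean reward. Let $P^hV(z)$ and $\mathrm{Var}^h_V(z)$ be the mean and variance of $V$ at the next state, and put $\mathcal T^hV=\bar r^h+P^hV$. The value functions $Q_\pi^h,V_\pi^h,Q_*^h,V_*^h$ take values in $[0,1]$. The learner aims to minimize $\mathrm{SubOpt}(\pi,x)=V_*^1(x)-V_\pi^1(x)$.

### 2.2 General Function Approximation

Let $\mathcal F=\prod_h\mathcal F^h$, where $\mathcal F^h$ consists of functions $\mathcal X\times\mathcal A\to[0,2]$. Let $\mathcal G^h\subseteq\mathcal F^h$ be a $1/n$-cover in the supremum norm with $|\mathcal G^h|\le N$, and put $\mathcal G=\prod_h\mathcal G^h$. Let $\Pi=\prod_h\Pi^h$ be a policy class with $|\Pi^h|\le M$. Define

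$$V^h_{f,\pi}(x)=\min\{1,f^h(x,\pi^h(x))\},\qquad V^{H+1}_{f,\pi}=0,\qquad \mathcal V^h=\{V^h_{f,\pi}:f\in\mathcal G,\ \pi\in\Pi\}.$$

**Assumption 2.1 (Completeness).** For all $h\in[H]$, $f\in\mathcal F$ and $\pi\in\Pi$, the class $\mathcal F^h$ contains $\mathcal T^h0$, $\mathcal T^hV$ and $\mathcal T^h(V^2)$, where $V=V^{h+1}_{f,\pi}$.

This is weaker than the assumption in [1], which asks for $\mathcal T^hV\in\mathcal F^h$ for *every* $V:\mathcal X\to[0,1]$. By backward induction it gives $Q_\pi\in\mathcal F$ for all $\pi\in\Pi$. It also lets us express the noise level through three members of $\mathcal F^h$:

$$v^h_V:=\bar r^h+\mathrm{Var}^h_V=\mathcal T^h(V^2)-(\mathcal T^hV-\mathcal T^h0)^2\in[0,2].$$

We use the grid $\mathsf T=\{2^{-k}:0\le k\le\lceil\log_2n\rceil\}$ and the complexity

$$L=\ln\big(5HN^5M|\mathsf T|/\delta\big).$$

### 2.3 Offline Data Collection Process

Episodes $i=1,\dots,n$ are collected in order, possibly adaptively. After seeing the history up to $z_i^h=(x_i^h,a_i^h)$, an adversary chooses the law of the reward $r_i^h\in[0,1]$ and the next state $x_i^{h+1}$. Write $\mathbb E_i$ for expectation under this law, with $h$ clear from context.

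**Definition 2.1 (Cumulative Corruption [1]).** Let $c_i^h(V)=\mathbb E_i[r_i^h+V(x_i^{h+1})]-\mathcal T^hV(z_i^h)$. Define

$$\zeta^h=\sup_{V:\mathcal X\to[0,1]}\sum_{i=1}^n|c_i^h(V)|,\qquad\zeta=\sum_{h=1}^H\zeta^h.$$

## 3 Algorithm

### 3.1 Corruption Scores

Let $g=f-\mathcal T^hV$ be the Bellman residual of a candidate $f$. Least squares guarantees $\sum_ig(z_i^h)^2\lesssim L+\zeta^h$, which becomes a square root of $\zeta^h$ after a change of measure. We control instead the Huber-type loss

$$\ell(g,s)=\frac{g^2}{s+|g|},\qquad s\ge0,\qquad \ell(0,0)=0.$$

It is nonincreasing in $s$, is $1$-Lipschitz in each argument, and satisfies

$$|g|-s\le\ell(g,s)\le|g|.\tag{2}$$

The loss is the product of $g$ with the test function $g/(s+|g|)$. This function is bounded by $1$, so corruption shifts the test by at most $\zeta^h$, whatever the scale $s$. We can therefore run the tests at all scales at once, with no tuning to $\zeta$.

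For $f\in\mathcal G^h$, $V\in\mathcal V^{h+1}$, $u=(u_0,u_1,u_2)\in(\mathcal G^h)^3$ and $t\in\mathsf T$, put

$$\tilde v=\big(u_2-(u_1-u_0)^2\big)_++\frac6n,\qquad w=\frac{f-u_1}{t\tilde v+|f-u_1|},\qquad e_i=f(z_i^h)-r_i^h-V(x_i^{h+1}).$$

The *corruption score* is

$$\Delta^h(f,V)=\bigg(\max_{u,t}\ \frac{16}t\Big[\sum_{i=1}^n\ln\Big(1+\frac t{16}w(z_i^h)e_i\Big)-2L\Big]\bigg)_+.$$

**Lemma 3.1.** Under Assumption 2.1, with probability at least $1-\delta$, the following hold for all $h\in[H]$, $f\in\mathcal G^h$ and $V\in\mathcal V^{h+1}$, with $g=f-\mathcal T^hV$.

(i) If $\|g\|_\infty\le2/n$, then $\Delta^h(f,V)\le\zeta^h$.

(ii) For every $t\in(0,1]$,

$$\sum_{i=1}^n\ell\big(g(z_i^h),\,t\,v_V^h(z_i^h)\big)\le4\big(\Delta^h(f,V)+\zeta^h\big)+\frac{160L}t.$$

### 3.2 Corruption-Robust Algorithms

Write $\Delta(f,\pi)=\sum_h\Delta^h(f^h,V^{h+1}_{f,\pi})$. The first algorithm allows a candidate to have a total score up to $\bar\zeta$ and charges it for any excess.

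> **Algorithm 1 (Score-Penalized Pessimism).**
> **Input:** data, $\mathcal G$, $\Pi$, $\delta$, initial state $x$, $\bar\zeta\ge0$, $\bar C\in[1,\infty]$.
> 1. For each $\pi\in\Pi$, compute $\displaystyle\underline V(\pi)=\min_{f\in\mathcal G}\Big\{V^1_{f,\pi}(x)+\frac{16\bar C}n\big(\Delta(f,\pi)-\bar\zeta\big)_+\Big\}$.
> 2. Output $\hat\pi\in\arg\max_{\pi\in\Pi}\underline V(\pi)$.

Well-explored data need no pessimism. For the second algorithm, $\Pi^h$ is the set of greedy policies of $\mathcal G^h$, so we take $M=N$.

> **Algorithm 2 (Minimum-Score Value Iteration).**
> **Input:** data, $\mathcal G$, $\delta$. Set $\hat V^{H+1}=0$.
> 1. For $h=H,\dots,1$, choose $\hat f^h\in\arg\min_{f\in\mathcal G^h}\Delta^h(f,\hat V^{h+1})$ and set $\hat V^h=\min\{1,\max_a\hat f^h(\cdot,a)\}$.
> 2. Output the greedy policy $\hat\pi$ of $\hat f$.

## 4 Theoretical Analysis

### 4.1 Coverage Condition

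As in [1], coverage refers to the data as collected in the presence of the adversary.

**Definition 4.1 (Single-Policy Concentrability).** Let $\mu_i^h$ be the conditional law of $z_i^h$ given the earlier episodes, and let $\mu^h=\frac1n\sum_i\mu_i^h$. Let $d_\pi^h$ be the law of $z^h$ when $\pi$ is run from $x$ in the uncorrupted MDP. Then $C_\pi$ is the least $C\in[1,\infty]$ such that $d_\pi^h\le C\mu^h$ for all $h$. We write $C_*=C_{\pi_*}$ for an optimal policy $\pi_*$.

**Assumption 4.1 (Well-Explored Dataset [1]).** There is $K\ge1$ such that, for all $h$ and all $f,f'\in\mathcal F^h$,

$$\|f-f'\|_\infty^2\le\frac Kn\sum_{i=1}^n\big(f(z_i^h)-f'(z_i^h)\big)^2.$$

In the notation of [1], $K=1/C(\mathcal F,\mu)$. Theorem 1 does not use this assumption.

### 4.2 Main Result

**Theorem 1.** Under Assumption 2.1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every $\pi\in\Pi$ with finite $C_\pi\le\bar C$,

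$$V_\pi^1(x)-V_{\hat\pi}^1(x)\lesssim\sqrt{\frac{V_\pi^1(x)HC_\pi L}n}+\frac{C_\pi(HL+\zeta+\bar\zeta)}n+\frac{\bar C(\zeta-\bar\zeta)_+}n.$$

Suppose that $\pi_*\in\Pi$. Since suboptimality is at most $1$, the term $C_*HL/n$ is absorbed by its square root. If $\zeta$ is known, the choice $(\bar\zeta,\bar C)=(\zeta,\infty)$ gives

$$\mathrm{SubOpt}(\hat\pi,x)\lesssim\sqrt{\frac{HC_*L}n}+\frac{C_*\zeta}n.\tag{3}$$

If $\zeta$ is unknown, the choice $\bar\zeta=0$ with any $\bar C\ge C_*$ gives

$$\mathrm{SubOpt}(\hat\pi,x)\lesssim\sqrt{\frac{HC_*L}n}+\frac{\bar C\zeta}n.\tag{4}$$

The policy class takes the place of the bonus class in [1]. If $\Pi$ consists of all greedy policies of $\mathcal F$, it contains the greedy optimal policy. Then $M\le\max_h|\mathcal F^h|$ for finite classes. For $d$-dimensional linear classes on a finite domain, counting sign patterns gives $\ln M\lesssim d\ln(|\mathcal X||\mathcal A|)$.

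**Theorem 2.** Under Assumption 2.1, with probability at least $1-\delta$, the following holds. If the data satisfy Assumption 4.1, then the output of Algorithm 2 satisfies, for all initial states $x$,

$$\mathrm{SubOpt}(\hat\pi,x)\lesssim\sqrt{\frac{KH\min\{K,H\}L}n}+\frac{K\zeta}n.$$

For the linear MDPs considered in [1], $K=\Theta(d)$ and $L=\tilde{\mathcal O}(d)$. The first term is then $\tilde{\mathcal O}(d\sqrt{H\min\{d,H\}/n})$, compared with $\tilde{\mathcal O}(Hd^{3/2}/\sqrt n)$ there.

Both algorithms also tolerate an adversary who edits the finished dataset, as in [5].

**Corollary 4.1.** Suppose that, after collection, any $k$ tuples $(z_i^h,r_i^h,x_i^{h+1})$ are replaced by arbitrary tuples with rewards in $[0,1]$. Theorems 1 and 2 hold with $\zeta+5k$ in place of $\zeta$, with coverage measured before the replacement.

Algorithm 1 also satisfies a bound of the form (1), although it computes no weights. Fix $\alpha,\lambda>0$. For weights $\sigma_i^h$, define

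$$b^h(z)=\sup_{f,f'\in\mathcal F^h}\frac{|f(z)-f'(z)|}{\sqrt{\lambda+\sum_i(f-f')(z_i^h)^2/(\sigma_i^h)^2}},\qquad \mathrm{CC}^\sigma_\pi=\max_h\mathbb E_\pi\frac{n\,b^h(z^h)^2}{\max\{1,b^h(z^h)/\alpha\}}.$$

This is the coefficient of [1], except that the supremum is over $\mathcal F^h$ rather than over their confidence set.

**Proposition 4.2.** Suppose that $(\sigma_i^h)^2\ge\max\{1,b^h(z_i^h)/(2\alpha)\}$, as for the weights of [1]. On the event of Theorem 1, Algorithm 1 with $(\bar\zeta,\bar C)=(\zeta,\infty)$ satisfies, for all $\pi\in\Pi$,

$$V_\pi^1(x)-V_{\hat\pi}^1(x)\lesssim\big(H\sqrt{\lambda+L}+\alpha\zeta\big)\Big(\sqrt{\frac{\mathrm{CC}^\sigma_\pi}n}+\frac{\mathrm{CC}^\sigma_\pi}{\alpha n}\Big)+\frac1n.$$

Taking $\lambda=L$ and $\alpha=H\sqrt L/\zeta$ gives the form (1).

**Remark 4.1 (Separation).** CR-PEVI can fail when $C_*=1$ and $\zeta=0$. Let $H=2$, and let the first step lead uniformly to one of $n^2$ states. There, action $0$ pays $1/2$, action $1$ pays $1$, and the collector plays optimally. Let $\mathcal F^1$ consist of constants, and let $\mathcal F^2$ consist of $\bar r^2$ and the functions $\bar r^2-\mathbf 1_{(j,1)}$ for all states $j$. At every unseen state, CR-PEVI subtracts at least $1$ from action $1$ and nothing from action $0$. Its suboptimality is thus at least $(1-1/n)/2$, while (3) is $\mathcal O(\sqrt{\ln(n/\delta)/n})$. This weakness of pointwise bonuses is also discussed in [6, 12].

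**Proof sketch.** Pessimism reduces the suboptimality to the sum of absolute Bellman residuals along the comparator's trajectory. By (2), each residual is at most $\ell(g,tv)+tv$. Lemma 3.1 and concentrability bound the first part, linearly in the corruption. The noise levels $v$ sum to $\mathcal O(1)$ over the horizon, up to the residuals themselves. Optimizing $t$ gives Theorem 1 (Appendix A). For Theorem 2 we bound the total variance along the corrupted trajectories instead (Appendix B.1).

**Lower Bound.** The learner below may be randomized and may know the family of problems.

**Theorem 3.** There are absolute constants $c,c_1>0$ for which the following hold. In (a) and (b), $H\ge3$ and $S\ge24$ are integers and $\zeta=0$. The classes are common to the family, satisfy $\ln(NM)\lesssim S+\ln n$, and contain the backups of all $[0,1]$-valued functions.

(a) Let $C\ge2$ and $n\ge c_1HCS$. There is a family with $\pi_*\in\Pi$ and $C_*\le C$ such that every learner, on some member, has $\mathrm{SubOpt}\ge c\sqrt{HCS/n}$ with probability at least $1/64$.

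(b) Let $K\ge576$ and $n\ge c_1KH\min\{K,H\}S$. There is a family such that, for every learner and some member, with probability at least $1/64$ Assumption 4.1 holds and $\mathrm{SubOpt}\ge c\sqrt{KH\min\{K,H\}S/n}$.

(c) Let $C\ge2$ be such that $n/C$ is an integer, and let $0<\zeta\le n/C$. There are two problems with $N=M=2$ that satisfy Assumption 4.1 with $K=C$. One is clean and has $C_*=C$. The other has corruption $\zeta$ and $C_*\le2$. For every learner, the two expected suboptimalities sum to $C\zeta/(2n)$.

Thus each term of (3) and of Theorem 2 is necessary, up to logarithmic factors. Part (c) is a quantitative form of the impossibility result in [5]. A learner with error $\varepsilon$ on clean problems of coverage $\bar C$ must lose $\bar C\zeta/(2n)-\varepsilon$ on a corrupted problem of coverage $2$. Hence $\bar C$ cannot be replaced by $C_*$ in (4).

## 5 Conclusion

We determined the minimax rates of corrupted offline RL with general function approximation, up to logarithmic factors, under single-policy concentrability and for well-explored data. In the second case the corruption level need not be known. In the first, a bound on the coverage can replace it.

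Two questions remain. One is whether Theorem 1 holds for an arbitrary comparator with no dependence on a policy class. The other is whether the corruption score can be optimized efficiently with a regression oracle.

## Appendix A. Proof of Theorem 1

All upper bounds use one event. Fix $h,f,V,u,t$ as in Section 3.1, and fix $W\in\mathcal V^{h+1}\cup\{V_*^{h+1}\}$. Put $g=f-\mathcal T^hV$ and $v=v_V^h$. A subscript $i$ on a function denotes its value at $z_i^h$. Let $X_i=tw_ie_i/16$, so that $|X_i|\le1/8$. Apply Lemma C.1 to the four sequences

$$1+X_i,\qquad\frac1{1+X_i},\qquad e^{-\ell(g_i,tv_i)/2},\qquad\sqrt{\frac{1+W(x_i^{h+1})}{1+P^hW(z_i^h)}}.\tag{5}$$

For the third sequence, condition on the earlier episodes. For the others, use $\mathbb E_i$. Over all choices there are at most $5HN^5M|\mathsf T|$ sequences, so all the resulting inequalities hold with probability at least $1-\delta$. We work on this event.

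### A.1 Step I: Suboptimality Decomposition

Write $J(\pi)=V_\pi^1(x)$. For $f\in\mathcal G$ and $\pi\in\Pi$, put

$$g^h=f^h-\mathcal T^hV^{h+1}_{f,\pi},\qquad\mathcal E(f,\pi)=\sum_h\mathbb E_\pi|g^h(z^h)|.$$

**Lemma A.1.** Let $\pi\in\Pi$. Suppose that $R\ge0$ and a finite $D\in[0,\bar C]$ satisfy

$$\mathcal E(f,\pi)\le\frac{16D}n\big(\Delta(f,\pi)+\zeta\big)+R\quad\text{for all }f\in\mathcal G.$$

Then

$$J(\pi)-J(\hat\pi)\le R+\frac{1+16D(\zeta+\bar\zeta)+16\bar C(\zeta-\bar\zeta)_+}n.$$

*Proof.* Choose $f^h\in\mathcal G^h$ within $1/n$ of $Q^h_{\hat\pi}$ for each $h$. Then $\|V^h_{f,\hat\pi}-V^h_{\hat\pi}\|_\infty\le1/n$, so every residual of $(f,\hat\pi)$ has norm at most $2/n$. Lemma 3.1(i) gives $\Delta(f,\hat\pi)\le\zeta$. Hence

$$\underline V(\hat\pi)\le J(\hat\pi)+\frac1n+\frac{16\bar C}n(\zeta-\bar\zeta)_+.$$

Now let $f\in\mathcal G$ be arbitrary. For a state $y$ and $z=(y,\pi^h(y))$,

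$$|V^h_\pi(y)-V^h_{f,\pi}(y)|\le|Q_\pi^h(z)-f^h(z)|\le|g^h(z)|+P^h|V_\pi^{h+1}-V_{f,\pi}^{h+1}|(z).$$

Iterating gives $V^1_{f,\pi}(x)\ge J(\pi)-\mathcal E(f,\pi)$. Since $D\Delta\le D\bar\zeta+\bar C(\Delta-\bar\zeta)_+$, the hypothesis yields

$$\underline V(\pi)\ge J(\pi)-R-\frac{16D}n(\zeta+\bar\zeta).$$

The claim follows from $\underline V(\pi)\le\underline V(\hat\pi)$. ∎

### A.2 Step II: Proof of Lemma 3.1

We drop the index $h$ from $c_i^h$, $\mathcal T^h$, $P^h$ and $\bar r^h$. Note that $\mathbb E_ie_i=g_i-c_i(V)$.

**Part (i).** For every $u$ and $t$, the first sequence in (5) and the bound $|w|\le1$ give

$$\sum_i\ln(1+X_i)\le\frac t{16}(2+\zeta^h)+L.$$

So every term in the maximum defining $\Delta^h$ is at most $\zeta^h+2-16L/t\le\zeta^h$.

**Part (ii).** First let $t\in\mathsf T$. Choose $u_0,u_1,u_2\in\mathcal G^h$ within $1/n$ of $\mathcal T0$, $\mathcal TV$ and $\mathcal T(V^2)$, respectively. Put $\tilde g=f-u_1$. Since $PV\in[0,1]$, the function $u_2-(u_1-u_0)^2$ differs from $v$ by at most $5/n+4/n^2\le6/n$. Therefore

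$$|\tilde g-g|\le1/n,\qquad v\le\tilde v\le v+12/n.\tag{6}$$

For $|X|\le1/2$ we have $(1+X)^{-1}\le1-X+2X^2$. The second sequence in (5) thus gives

$$\Delta^h(f,V)\ge\sum_iw_i\mathbb E_ie_i-\frac t8\sum_iw_i^2\,\mathbb E_ie_i^2-\frac{48L}t.\tag{7}$$

Put $\tilde\ell_i=\ell(\tilde g_i,t\tilde v_i)=w_i\tilde g_i$. The first sum in (7) is at least $\sum_i\tilde\ell_i-1-\zeta^h$.

For the second sum, expanding the squares and using $(r_i^h)^2\le r_i^h$ gives

$$\mathbb E_i(r_i^h-\bar r_i)^2\le\bar r_i+|c_i(0)|,$$

$$\mathbb E_i\big(V(x_i^{h+1})-(PV)_i\big)^2\le\mathrm{Var}^h_V(z_i^h)+|c_i(V^2)|+2|c_i(V)|+|c_i(0)|.$$

Moreover,

$$\mathbb E_ie_i^2=g_i^2-2g_ic_i(V)+\mathbb E_i\big(r_i^h+V(x_i^{h+1})-(\mathcal TV)_i\big)^2.$$

Since $|g_i|\le2$, these combine to

$$\mathbb E_ie_i^2\le g_i^2+2v_i+4|c_i(0)|+8|c_i(V)|+2|c_i(V^2)|.$$

Using (6) and $g_i^2\le\tilde g_i^2+4/n$, we get

$$\sum_iw_i^2\,\mathbb E_ie_i^2\le\sum_iw_i^2(\tilde g_i^2+2\tilde v_i)+4+14\zeta^h.$$

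Because $|\tilde g_i|\le2$ and $t\le1$,

$$\frac t8w_i^2(\tilde g_i^2+2\tilde v_i)\le\frac14w_i^2(|\tilde g_i|+t\tilde v_i)=\frac14\tilde\ell_i.$$

Substituting in (7) gives

$$\frac34\sum_i\tilde\ell_i\le\Delta^h(f,V)+\frac{11}4\zeta^h+\frac32+\frac{48L}t.$$

By (6) and the Lipschitz property of $\ell$, we have $\sum_i\ell(g_i,tv_i)\le\sum_i\tilde\ell_i+13$. Since $L\ge1$, this proves (ii) for $t\in\mathsf T$, with $80$ in place of $160$.

For $t\in[1/n,1]$, apply this to a grid point in $(t/2,t]$ and use the monotonicity of $\ell$. For $t<1/n$, the left side of (ii) is at most $2n\le2/t$. ∎

### A.3 Step III: Bound the Suboptimality

Fix $\pi$ as in Theorem 1 and any $f\in\mathcal G$. Write $V^h=V^h_{f,\pi}$, $v^h=v^h_{V^{h+1}}$ and $\mathcal E=\mathcal E(f,\pi)$.

Along a trajectory of $\pi$ we have $V^h(x^h)\le(\bar r^h+P^hV^{h+1}+g^h)(z^h)$. Both $V^h$ and $P^hV^{h+1}$ lie in $[0,1]$, so

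$$V^h(x^h)^2-\big(P^hV^{h+1}(z^h)\big)^2\le2\big(\bar r^h+|g^h|\big)(z^h).$$

Since $V^{H+1}=0$, shifting the index of the second moments gives

$$\sum_h\mathbb E_\pi v^h\le J(\pi)+\sum_h\mathbb E_\pi\big[(V^h)^2-(P^hV^{h+1})^2\big]\le3J(\pi)+2\mathcal E.\tag{8}$$

Let $t\in\mathsf T$ with $t\le1/4$, and put $\ell^h=\ell(g^h,tv^h)\in[0,2]$. By (2) and (8), $\mathcal E\le\sum_h\mathbb E_\pi\ell^h+3tJ(\pi)+\mathcal E/2$. Hence

$$\mathcal E\le2\sum_h\mathbb E_\pi\ell^h+6tJ(\pi).$$

On $[0,2]$ we have $e^{-s/2}\le1-s/4$. The third sequence in (5) therefore gives

$$n\,\mathbb E_{\mu^h}\ell^h\le2\sum_i\ell^h(z_i^h)+4L.$$

Combining this with $d_\pi^h\le C_\pi\mu^h$ and Lemma 3.1(ii),

$$\mathcal E\le\frac{16C_\pi}n\big(\Delta(f,\pi)+\zeta\big)+\frac{648\,C_\pi HL}{nt}+6tJ(\pi).$$

Put $a=C_\pi HL/n\ge1/n$. Take the largest $t\in\mathsf T$ not exceeding $\min\{1/4,\sqrt{a/J(\pi)}\}$; it exists because this minimum is at least $1/n$. The last two terms are then $\lesssim a+\sqrt{aJ(\pi)}$, and they do not depend on $f$. Lemma A.1 with $D=C_\pi$ proves Theorem 1. ∎

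## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Theorem 2

Put $g^h=\hat f^h-\mathcal T^h\hat V^{h+1}$, $m_h=\|g^h\|_\infty$ and $m=\sum_hm_h$. By backward induction, $\hat V^1$ is uniformly within $m$ of both $V_*^1$ and $V_{\hat\pi}^1$. Hence $\mathrm{SubOpt}(\hat\pi,x)\le2m$ for all $x$.

**Residuals.** Some member of $\mathcal G^h$ is within $1/n$ of $\mathcal T^h\hat V^{h+1}$. Lemma 3.1(i) and the choice of $\hat f^h$ give $\Delta^h(\hat f^h,\hat V^{h+1})\le\zeta^h$.

Let $v^h=v^h_{\hat V^{h+1}}$, $\bar v_h=\frac1n\sum_iv^h(z_i^h)$ and $s_h=2\min\{1,K\bar v_h\}$. By Markov's inequality and $v^h\le2$, at most $n/(2K)$ indices have $v^h(z_i^h)>s_h$. Assumption 4.1 gives $\sum_ig^h(z_i^h)^2\ge nm_h^2/K$, so the remaining indices contribute at least $nm_h^2/(2K)$ to this sum. For $t\in(0,1]$, Lemma 3.1(ii) and (2) now give

$$8\zeta^h+\frac{160L}t\ge\frac n{2K}\,\ell(m_h,ts_h)\ge\frac n{2K}(m_h-ts_h).$$

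Summing over $h$, with $\bar v=\sum_h\bar v_h$,

$$m\le\frac{16K\zeta}n+\frac{320KHL}{nt}+2t\min\{H,K\bar v\}.\tag{9}$$

**Total variance of the data.** For $s\in[-1/2,1]$ we have $\sqrt{1+s}\le1+s/2-s^2/12$. Apply this with $s=(W-P^hW)/(1+P^hW)$. Under the uncorrupted transition, the fourth variable in (5) then has mean at most $1-\mathrm{Var}^h_W(z_i^h)/48$.

Corruption changes this mean by at most $|c_i^h(U)|+|c_i^h(0)|$, where $U=\sqrt{1+W}-1\in[0,1]$. Hence

$$\frac1{24}\sum_i\mathrm{Var}^h_W(z_i^h)\le\sum_i\ln\frac{1+P^hW(z_i^h)}{1+W(x_i^{h+1})}+4\zeta^h+2L.\tag{10}$$

For $z=(y,a)$ we have $P^h\hat V^{h+1}(z)\le\hat V^h(y)+m_h$ and $P^hV_*^{h+1}(z)\le V_*^h(y)-\bar r^h(z)$. It follows that

$$\ln\big(1+P^h\hat V^{h+1}(z)\big)\le\ln\big(1+\hat V^h(y)\big)+m_h,$$

$$\ln\big(1+P^hV_*^{h+1}(z)\big)\le\ln\big(1+V_*^h(y)\big)-\bar r^h(z)/2.$$

Use (10) with $W=\hat V^{h+1}$ and with $W=V_*^{h+1}$, and sum over $h$. The logarithms telescope along each episode to at most $\ln 2$. With $\xi=(4\zeta+2HL)/n$, we obtain

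$$\frac1n\sum_{i,h}\mathrm{Var}^h_{\hat V^{h+1}}(z_i^h)\le24(1+m+\xi),\qquad\frac1n\sum_{i,h}\bar r^h(z_i^h)\le2(1+\xi).$$

Thus $\bar v\le26(1+m+\xi)$.

**Choice of $t$.** If $K\ge H$, take $t=\sqrt{KL/n}$. We may assume $t\le1$, since otherwise the theorem is trivial. Then (9) gives $m\le16K\zeta/n+322Ht$.

If $K<H$, take $t=\sqrt{HL/n}$. We may assume $Kt\le1/104$ for the same reason. Then

$$2tK\bar v\le52Kt\,(1+m+4\zeta/n+2t^2)\le156Kt+m/2+2\zeta/n,$$

and (9) gives $m\lesssim Kt+K\zeta/n$. ∎

### B.2 Proof of Corollary 4.1

Each summand $\frac{16}t\ln(1+X_i)$ lies in $[-16/7,2]$. Replacing $k_h$ tuples at step $h$ therefore changes every score $\Delta^h$ by at most $5k_h$. So Lemma 3.1 holds for the new scores with $\zeta^h+5k_h$ in place of $\zeta^h$, where the sum in (ii) still runs over the original data. The proofs of both theorems use the scores only through that lemma. ∎

### B.3 Proof of Proposition 4.2

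Fix $f\in\mathcal G$, $\pi\in\Pi$ and $h$. Write $g=g^h$, $v=v^h_{V^{h+1}_{f,\pi}}$ and $s=\Delta^h(f^h,V^{h+1}_{f,\pi})+\zeta^h$. Define $\beta>0$ by $\beta^2=\lambda+\sum_ig_i^2/(\sigma_i^h)^2$.

Since $g$ is a difference of members of $\mathcal F^h$, we have $|g|\le\beta b^h$. In particular $|g_i|\le2\alpha\beta(\sigma_i^h)^2$. With $t=\min\{1,\alpha\beta\}$, and using $|g_i|\le2$ and $v_i\le2$,

$$g_i^2/(\sigma_i^h)^2\le\min\{g_i^2,2t|g_i|\}\le4t\,\ell(g_i,2t)\le4t\,\ell(g_i,tv_i).$$

Lemma 3.1(ii) gives $\beta^2\le\lambda+640L+16\alpha\beta s$. Hence $\beta\le\sqrt{\lambda+640L}+16\alpha s$.

With $y=(b^h)^2/\max\{1,b^h/\alpha\}$ we have $b^h\le\sqrt y+y/\alpha$. So $\mathbb E_\pi b^h\le B$, where $B=\sqrt{\mathrm{CC}_\pi^\sigma/n}+\mathrm{CC}_\pi^\sigma/(\alpha n)$. Summing over $h$,

$$\mathcal E(f,\pi)\le HB\sqrt{\lambda+640L}+16\alpha B\big(\Delta(f,\pi)+\zeta\big).$$

Apply Lemma A.1 with $D=n\alpha B$. ∎

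### B.4 Proof of Theorem 3

**Common construction for (a) and (b).** Take $\Omega\subset\{\pm1\}^S$ from Lemma C.2. A problem is indexed by $\omega=(\omega^2,\dots,\omega^{H-1})\in\Omega^{H-2}$. For parameters $p,q\in(0,1]$ chosen below, put

$$\epsilon^2=\frac S{128\,nqp},\qquad\rho=\frac{p\epsilon}4.$$

For large $c_1$, the conditions on $n$ will ensure $\epsilon\le1/2$ and $\rho H\le1/4$.

The states are $[S]\cup\{\bot\}$. At step $1$, every state-action pair pays nothing and leads to $\bot$ with probability $1/2$, and otherwise to a uniform state of $[S]$. Afterwards $\bot$ is absorbing and pays nothing. At step $H$, everything leads to $\bot$. At steps $2,\dots,H-1$, an action at $j\in[S]$ is of one of two kinds.

- A *move* pays a deterministic reward and leads to a uniform state of $[S]$. Action $0$ is a move that pays nothing.
- A *gamble with bias* $b\in\{\pm1\}$ acts like action $0$ with probability $1-p$. With probability $p$, it leads to $\bot$ and pays $\frac12\mathrm{Bernoulli}((1+\epsilon b)/2)$.

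At these steps and states, the collector gambles with probability $q$. In all other cases it plays $0$. Episodes are independent.

Let $\mathcal F^h$ consist of the backups of all $V:\mathcal X\to[0,1]$ in all problems of the family. A backup is determined by $\omega^h$, the mean of $V$ on $[S]$, and $V(\bot)$, so $N\le2^S(n+1)^2$. Let $\Pi$ consist of the policies that play a codeword of $\Omega$ on $[S]$ at each of the steps $2,\dots,H-1$, and play $0$ elsewhere. Then $M\le2^S$.

Let $\mathrm{err}_h$ be the fraction of $j\in[S]$ with $\hat\pi^h(j)\ne\omega_j^h$. Draw $\omega$ uniformly. Changing only $\omega^h$ changes the law of the data by a KL divergence of at most

$$nqp\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4nqp\epsilon^2=\frac S{32}.$$

Condition on the other coordinates of $\omega$. By Lemma C.3, the codeword nearest to $\hat\pi^h$ differs from $\omega^h$ with probability at least $1/2$, and in that case $\mathrm{err}_h\ge1/8$. So the average of $\mathrm{err}_h$ over $h$ lies in $[0,1]$ and has mean at least $1/16$. Consequently, for some $\omega$,

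$$\mathbb P\Big(\sum_h\mathrm{err}_h\ge\frac{H-2}{32}\Big)\ge\frac1{32}.\tag{11}$$

**Part (a).** Take $p=1/(4H)$ and $q=2/C$. Action $a=\pm1$ at $j$ is a gamble with bias $a\omega_j^h$, and the collector plays each of the two with probability $q/2$. Step $H$ pays nothing.

All values are at most $Hp/2=1/8$, and a gamble has mean reward $p/4+\rho b$. Hence $\omega_j^h$ is the optimal action, and every other action has a gap of at least $\rho$.

The optimal policy always gambles, so it is in $[S]$ no more often than the collector. The collector is at $\bot$ with probability at least $1/2$ after step $1$. Therefore $C_*\le\max\{2/q,2\}=C$.

At each step $h\ge2$, every policy is in $[S]$ with probability at least $3/8$, and is then uniform on $[S]$. Summing the gaps gives $\mathrm{SubOpt}\ge\frac38\rho\sum_h\mathrm{err}_h$. Since $\rho H$ is a constant multiple of $\sqrt{HCS/n}$, (11) proves (a).

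**Part (b).** Take $q=288/K\le1/2$ and $p=\min\{1,1/(2qH)\}$. Action $a=\pm1$ at $j$ is a move that pays $\rho(1+a\omega_j^h)$. A fourth action is a gamble with bias $\omega_j^h$. At step $H$, every state of $[S]$ pays $1/2$. Total rewards are at most $2\rho H+1/2\le1$.

A gamble that ends at $\bot$ pays at most $1/2$ and forfeits the final $1/2$. So replacing gambles by action $0$ never lowers the value of a policy. After this replacement, the value is $\frac14+\rho\sum_h(1-\mathrm{err}_h)$. Hence $\mathrm{SubOpt}\ge\rho\sum_h\mathrm{err}_h$. Also, $\rho H$ is of order $\sqrt{KH\min\{K,H\}S/n}$. By (11), it remains to show that Assumption 4.1 fails with probability at most $1/64$.

At steps $1$ and $H$, differences of members of $\mathcal F^h$ are constant, so the condition holds. At each other step, the collector is in $[S]$ with probability at least $1/4$. Consider the event that each such step has

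- at least $n/16$ samples at $\bot$;
- at least $n/16$ samples in $[S]$ with action $0$;
- for each pair of distinct codewords, at least $nq/32$ gambles at states where they differ.

Each threshold is at most half of the corresponding mean. By the Chernoff bound, the event fails with probability at most $H(4^S+2)e^{-nq/128}$, which is at most $1/64$ for large $c_1$.

Let $g$ be the difference of two members of $\mathcal F^h$ with codewords $\nu,\nu'$. For some numbers $A$ and $B$, it equals $B$ at $\bot$. At state $j$, its values for action $0$, actions $\pm1$ and the gamble are

$$A,\qquad A\pm\rho(\nu_j-\nu_j'),\qquad(1-p)A+pB+\rho(\nu_j-\nu_j').$$

Put $\kappa=\max\{|A|,|B|\}$. If $\nu=\nu'$ or $\kappa\ge\rho$, then $\|g\|_\infty\le3\kappa$ and the empirical mean of $g^2$ is at least $\kappa^2/16$. Otherwise $\|g\|_\infty\le3\rho$, and the gambles contribute at least $q\rho^2/32$ to that mean. Assumption 4.1 thus holds with constant $\max\{144,288/q\}=K$.

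**Part (c).** Take one state, two actions and $H=1$; idle steps extend this to any horizon. Put $\eta=C\zeta/(2n)\le1/2$. Action $0$ pays $1/2$. Action $1$ pays $1/2+\eta$ in the first problem and $1/2-\eta$ in the second. The class consists of these two reward functions.

The collector plays action $1$ in exactly $n/C$ fixed episodes, which gives the stated coverage constants. In the second problem, the adversary raises these rewards to $1/2+\eta$, at a total cost of $2\eta n/C=\zeta$. The two datasets are then identical. Each action loses $\eta$ in exactly one problem, so the expected suboptimalities sum to $\eta$. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.** Let $Y_1,\dots,Y_n$ be positive, bounded and adapted to a filtration, and let $\bar Y_i$ be the conditional mean of $Y_i$ given the preceding $\sigma$-field. With probability at least $1-e^{-L}$,

$$\sum_i\ln Y_i\le\sum_i(\bar Y_i-1)+L.$$

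*Proof.* The product $\prod_iY_i/\bar Y_i$ has mean $1$. Apply Markov's inequality and $\ln\bar Y_i\le\bar Y_i-1$. ∎

The last two lemmas are classical.

**Lemma C.2 (Varshamov–Gilbert).** There is $\Omega\subset\{\pm1\}^S$ with $\ln|\Omega|\ge S/8$ whose distinct elements differ in at least $S/4$ coordinates.

**Lemma C.3 (Fano).** Suppose that the laws $\{\mathbb P_\nu\}_{\nu\in\Omega}$ have pairwise KL divergences at most $I$. Under the uniform prior, every estimator of $\nu$ errs with probability at least $1-(I+\ln2)/\ln|\Omega|$.
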